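# On Mixtures of Markov Chains with Unordered Trails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many Markov chains can be unmixed from trails of length three when the order of the three states is not recorded. For generic mixtures of $L$ chains on $n$ states, the threshold is $n=6L+O(1)$: reconstruction is unique if $n\ge 6L+16$, and is not if $3\le n\le 6L-4$. We also give a polynomial-time algorithm for random mixtures of polynomially many chains.

## 1 Introduction

Gupta, Kumar, and Vassilvitskii [8] showed that almost every mixture of $L$ Markov chains on $n\ge 2L$ states can be reconstructed from its 3-trails $i\to j\to k$. Their method depends on the order of the states. It groups trails by their middle state, factors the resulting low-rank matrices, and aligns the factors by matching second steps with first steps.

We ask what remains if the order is lost. Each observation is then a *bag*, the multiset $\{i,j,k\}$. For example, a service may log which actions occurred in a short session but keep no timestamps. A bag hides both the chain that produced it and the transitions that were made.

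Other work on identifying these mixtures, including [9, 10, 13], uses ordered trails. The closest work on unordered data treats a single source. Rabbat, Figueiredo, and Nowak [12] fit one chain to shuffled paths by EM, and Gripon and Rabbat [7] reconstruct a graph from the vertex sets of its three-vertex paths. We know of no earlier guarantee for mixtures.

One could also treat a bag as a three-word document and use tensor methods for topic models [2, 3]. These assume that the words are independent given the topic, so that each topic contributes a tensor of rank one. A single generic Markov chain already contributes a tensor of rank at least $n$.

**Our contributions.**

(i) We determine the number of states needed, up to an additive constant. Bags identify almost every mixture if $n\ge 6L+16$, and almost none if $3\le n\le 6L-4$. For comparison, a parameter count shows that ordered 3-trails cannot identify more than $n$ generic chains. Forgetting the order therefore costs at most a factor of $3!$ asymptotically.

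(ii) For each fixed $L$ and all $n\ge 6L+16$, a generic mixture can be computed in polynomial time.

(iii) For the random mixtures used in the experiments of [8], we give an algorithm that is polynomial in both $n$ and $L$. It succeeds for $L\le n^\gamma$, where $\gamma>0$ is an absolute constant.

The main step in (i) is an induction that adds one chain and six states at a time. It is in the spirit of the Horace method for polynomial interpolation [1, 5], and it borrows from rigidity theory the device of splitting a complete graph into sparse subgraphs [14]. A theorem of Massarenti and Mella [11] then turns local uniqueness into global uniqueness.

**Organization.** Section 2 encodes the bag distribution as a cubic form. Section 3 gives the threshold, and Section 4 the algorithm. Section 5 proves the algebraic statement behind the threshold.

## 2 Preliminaries

As in [8], a mixture consists of stochastic matrices $M^1,\dots,M^L$ on $[n]$ and positive vectors $s^1,\dots,s^L$ of total mass 1. The trail $i\to j\to k$ has probability $\sum_\ell s_i^\ell M^\ell(i,j)M^\ell(j,k)$. The mixture is *stationary* if $s^\ell M^\ell=s^\ell$ for every $\ell$.

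**Definition 1** (Reconstruction from bags). *Given $L$ and the distribution of the multiset of states of a 3-trail, find the mixture up to relabeling the chains.*

A *weighted chain* is any pair $\theta=(c,W)\in\mathbb C^n\times\mathbb C^{n\times n}$. In variables $x_1,\dots,x_n$, put
$$p_j=\sum_i W(i,j)x_i,\qquad q_j=\sum_k W(j,k)x_k,\qquad f_\theta=\sum_j c_jx_jp_jq_j .$$
A Markov chain corresponds to $W(i,j)=s_iM(i,j)$ and $c_j=1/s_j$. The probability of the bag $\{i,j,k\}$ is then the coefficient of $x_ix_jx_k$ in $\sum_\ell f_{\theta^\ell}$.

The chains $(\lambda^{-2}c,\lambda W)$ and $(\lambda^{-2}c,\lambda W^\top)$, for $\lambda\neq0$, have the same cubic as $\theta$. We call them *equivalent* to $\theta$. Restricting $c$ and $W$ to a subset of the states amounts to setting the other variables to zero.

The partial derivatives of $f_\theta$ with respect to $W(i,j)$ and $c_j$ are
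$$g_{ij}=x_ix_j(c_ip_i+c_jq_j),\qquad h_j=x_jp_jq_j .$$
Let $T_\theta$ be their span. Dots denote directional derivatives.

A property is *generic* if it holds outside a proper algebraic subset. As in [8], we use the fact that a lower bound on the rank of a polynomial matrix is generic once it holds at one point. In particular, finitely many such bounds may be checked at different points.

## 3 Conditions for unique reconstruction

We first define the local form of uniqueness.

**Definition 2** (Rigid). *A* flex *of $(\theta^1,\dots,\theta^L)$ is a direction in which $\sum_\ell f_{\theta^\ell}$ has derivative zero. It is* trivial *if each $(\dot c^\ell,\dot W^\ell)$ is a multiple of $(-2c^\ell,W^\ell)$. A tuple of nonzero weighted chains is* rigid *if all its flexes are trivial.*

Equivalently, the Jacobian has rank $L(n^2+n-1)$. Section 5 shows that generic tuples are rigid for $n\ge 6L+9$. It deduces that, for $n\ge 6L+15$, a generic tuple is determined by its cubic up to order and equivalence (Theorem 12). Markov chains are not generic weighted chains, but they become so when one state is deleted.

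**Theorem 3** (The threshold). *Let $n\ge 6L+16$.*

(a) *Almost every mixture of $L$ chains is determined by its bag distribution.*

(b) *For almost every stationary mixture, the mixtures of $L$ chains with the same bag distribution are exactly those obtained by reversing time in some of its chains.*

*If instead $3\le n\le 6L-4$, almost every mixture shares its bag distribution with infinitely many others.*

*Proof.* If $3\le n\le 6L-4$, then $Ln^2>\binom{n+2}{3}$. The last claim follows from the constant rank theorem.

Now let $n\ge 6L+16$, and fix a state $z$. Choose any real tuple on $[n]\setminus\{z\}$ close to the restriction of the uniform mixture. Choose $W^\ell(i,z)$ and $W^\ell(z,i)$ so that row $i$ and column $i$ both sum to $1/c_i^\ell$, and choose the $W^\ell(z,z)$ to make the total mass 1. The result is a stationary mixture.

Thus, in both (a) and (b), the restrictions fill an open set of real tuples. They are rational functions of the $W^\ell$, so for almost every mixture Theorem 12 applies to the restriction, for each $z$.

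Take a second mixture with the same cubic, and apply Theorem 12 for $z=1,2,3$. On $\{4,\dots,n\}$ the original chains are generically inequivalent, and no $W^\ell$ is proportional to its transpose. So the three applications give the same matching, scalars, and transpositions. Every pair of states avoids one of $1,2,3$, and hence matched chains are equivalent on all of $[n]$.

In a Markov chain, row $i$ of $W$ sums to $1/c_i$. For $(\lambda^{-2}c,\lambda W)$ this forces $\lambda=1$. For $(\lambda^{-2}c,\lambda W^\top)$ it forces $sM=\lambda s$, so $\lambda=1$ and the chain is stationary. In that case $(c,W^\top)$ is its time reversal. Almost every mixture has no stationary chain, which finishes the proof. $\square$

**Corollary 4.** *For $n\ge 6L+16$, a generic mixture with rational parameters can be computed exactly from its bag distribution in time $(2L)^{O(L^3)}$ times a polynomial in the input length.*

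*Proof.* For each pair $i,j$ outside $[6L+13]$, restrict to $[6L+13]\cup\{i,j\}$. Impose $W^\ell(1,1)=1$, $W^\ell(1,2)>W^\ell(2,1)$, and $c^1_1<\dots<c^L_1$. By Theorem 12, the resulting cubic system in $O(L^3)$ unknowns has exactly one real solution. A real solution of $s$ constraints of degree $d$ in $k$ unknowns can be found in time $(sd)^{O(k)}$ times a polynomial in the bit length [4]. The solutions agree on overlaps, and the row sums then fix the scale and direction of each chain. $\square$

## 4 Reconstruction algorithm

In a *random mixture*, the vectors $Ls^\ell$ and the rows of the $M^\ell$ are independent and uniform on the simplex. This is the synthetic model of [8].

**Theorem 5.** *There is a constant $\gamma>0$ and a randomized algorithm with the following guarantee. Given $L\le n^\gamma$ and the bag distribution of a random mixture, with probability $1-o(1)$ it finds every parameter to within $\epsilon$ in time $\mathrm{poly}(n,\log(1/\epsilon))$. Given sampled bags instead, it needs $\mathrm{poly}(n,1/\epsilon)$ samples and time.*

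In this section $\tilde O$ hides factors $(L\log n)^{O(1)}$. We take $\gamma$ small enough that the finitely many such factors below are at most $n^{0.01}$ for large $n$.

Generate the mixture by normalizing an array $\omega=(\sigma_i^\ell,E_{ij}^\ell)$ of independent exponentials of mean 1. With probability $1-o(1)$, the rescaled parameters $\omega^*=(nLs,nM)$ agree with $\omega$ entrywise to within $\tilde O(n^{-1/2})$. Put $\tau=\sigma-1$ and $\xi=E-1$. For distinct states define
$$\Phi(i,j,k)=\sum_\ell\sum_{(u,v,w)}\sigma^\ell_uE^\ell_{uv}E^\ell_{vw},$$
$$\Phi(i,j)=\sum_\ell\Big[E^\ell_{ii}(\sigma^\ell_iE^\ell_{ij}+\sigma^\ell_jE^\ell_{ji})+\sigma^\ell_iE^\ell_{ij}E^\ell_{ji}\Big],$$
where $(u,v,w)$ runs over the orderings of $i,j,k$. The input $B=\Phi(\omega^*)$ lists the probabilities of the bags $\{i,j,k\}$ and $\{i,i,j\}$, multiplied by $n^3L$.

Averages are over distinct states, and the norm of a function of states is its root mean square. The squared norm of a parameter array is the sum of the squared norms of each $\sigma^\ell$, each diagonal of $E^\ell$, and each off-diagonal part. The two parts of $\Phi$ are combined in the same way.

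The algorithm follows the familiar pattern of a spectral start and a local refinement.

(i) *Centering*: Isolate the interaction between a state and a pair of states.

(ii) *Tensor decomposition*: Separate the chains using third moments of this interaction.

(iii) *Orientation*: Use the starting probabilities to tell $i\to j$ from $j\to i$.

(iv) *Refinement*: Converge to the exact parameters by a Newton-type iteration.

Call $\psi(i,j,\dots)$ *local* if it is a polynomial of bounded degree, with coefficients $L^{O(1)}$, in the entries of $\omega$ indexed by its boundedly many arguments. Let $\mathbb E_k$ integrate out all entries that carry the index $k$. Let $\mathbb E_{ik}$ integrate out only the entries $E^\ell_{ik}$ and $E^\ell_{ki}$.

**Lemma 6.** *With probability $1-o(1)$, the following hold for all local $\psi$.*

(a) *$\psi=\tilde O(1)$ and $\operatorname{avg}_k\psi=\mathbb E_k\psi+\tilde O(n^{-1/2})$, uniformly in the other arguments.*

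(b) *For every function $G(j,k)$, even one depending on $\omega$,*
$$\big\|\operatorname{avg}_k G(j,k)\,(\psi-\mathbb E_{ik}\psi)(i,j,k)\big\|=\tilde O(n^{-1/2})\|G\|.$$

*Proof.* It suffices to treat the $L^{O(1)}$ monomials. Truncating the entries at $\log^2n$ has negligible effect. Part (a) is Hoeffding's inequality, conditionally on the entries indexed by the other arguments.

For (b), write $\psi-\mathbb E_{ik}\psi=\psi_1(i,j)Z(i,k)\psi_2(j,k)$. Here $\psi_1,\psi_2$ are local, and $Z$ has centered entries that are independent across unordered pairs. The matrix Bernstein inequality gives $\|Z\|_{\rm op}=\tilde O(\sqrt n)$. Apply this bound for each $j$. $\square$

### 4.1 Centering

Let $R(i,j,k)=B(i,j,k)-\operatorname{avg}_kB-\operatorname{avg}_{i,j}B+\operatorname{avg}_{i,j,k}B$. By Lemma 6(a), $R$ is entrywise within $\tilde O(n^{-1/2})$ of the local function $R_0=(1-\mathbb E_k)(1-\mathbb E_i\mathbb E_j)\Phi$. Expanding the six orderings gives
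$$\mathbb E_{ik}\mathbb E_{jk}R_0=\sum_\ell\tau_k^\ell Y_{ij}^\ell,\qquad\text{where } Y^\ell_{ij}=\xi^\ell_{ij}+\xi^\ell_{ji}.\tag{1}$$
The $Y_{ij}^\ell$ are independent across $\ell$, with first three moments $0,2,4$.

### 4.2 Tensor decomposition

For distinct $k,k',k''$, let
$$H(k,k',k'')=\frac1{4n^{3/2}}\operatorname{avg}_{i,j}R(i,j,k)R(i,j,k')R(i,j,k''),$$
and set the other entries of $H$ to zero. By (1) and Lemma 6(a), $H$ is within Frobenius distance $\tilde O(n^{-1/2})$ of $\sum_\ell(\tau^\ell/\sqrt n)^{\otimes3}$. The vectors $\tau^\ell/\sqrt n$ have Gram matrix $I+\tilde O(n^{-1/2})$, so they lie within Euclidean distance $\tilde O(n^{-1/2})$ of an orthonormal family. By Wedin's perturbation bound, both facts survive projection onto the top $L$ left singular vectors of the $n\times n^2$ unfolding of $H$.

We now use [2, Theorem 5.1]. Suppose a symmetric tensor is within operator distance $\delta\le C/L$ of $\sum_\ell v_\ell^{\otimes3}$, where the $v_\ell$ form an orthonormal basis of $\mathbb R^L$ and $C$ is an absolute constant. Then the robust tensor power method finds every $v_\ell$ to within $8\delta$, in polynomial time and with high probability. After relabeling, we obtain $\hat\tau^\ell$ with $\|\hat\tau^\ell-\tau^\ell\|=\tilde O(n^{-1/2})$.

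### 4.3 Orientation

Compute
$$\hat Y^\ell_{ij}=\operatorname{avg}_k\hat\tau^\ell_kR(i,j,k),\qquad \hat\sigma^\ell_k=1+\tfrac12\operatorname{avg}_{i,j}\hat Y^\ell_{ij}R(i,j,k),$$
$$\hat E^\ell_{ij}=\operatorname{avg}_k\hat\tau^\ell_k\hat Y^\ell_{ik}B(i,j,k),\qquad \hat E^\ell_{ii}=\operatorname{avg}_j\hat\tau^\ell_jB(i,j).$$
The corresponding expectations are $Y^\ell_{ij}$, $\sigma^\ell_k$, $E^\ell_{ij}$, and $E^\ell_{ii}$. In the third, the factor $\tau_k^\ell$ selects trails of chain $\ell$ that start at $k$, and $Y^\ell_{ik}$ then selects $k\to i\to j$. By Cauchy–Schwarz and Lemma 6(a), $\hat\omega=(\hat\sigma,\hat E)$ agrees with $\omega$ entrywise to within $\tilde O(n^{-1/2})$.

### 4.4 Refinement

We need a quantitative form of rigidity.

**Lemma 7.** *With probability $1-o(1)$, every direction $\dot\omega$ in which the $\dot E^\ell$ have zero row sums satisfies $\|\dot\omega\|\le\tilde O(n^{0.4})\|\dot\Phi\|$, where $\dot\Phi=D\Phi(\omega)\dot\omega$.*

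*Proof.* Let $\eta=\|\dot\Phi\|+n^{-1/2}\|\dot\omega\|$, and write $\approx$ for equality up to an error of norm $\tilde O(\eta)$. We have
$$\dot\Phi(i,j,k)=\sum_m\sum_{(u,v,w)}\Big[\dot E^m_{uv}(\sigma^m_uE^m_{vw}+\sigma^m_wE^m_{wu})+\dot\sigma^m_uE^m_{uv}E^m_{vw}\Big].\tag{2}$$

*Reduction to functions of one state.* Multiply (2) by $\tau^\ell_k\xi^\ell_{ki}$ and average over $k$. We sort the terms by their dotted factor.

- For $\dot E_{ij},\dot E_{ji},\dot\sigma_i,\dot\sigma_j$, apply Lemma 6(a). Only $\dot E^\ell_{ij}$ survives, with coefficient 1.
- For $\dot E_{jk},\dot E_{kj},\dot\sigma_k$, apply Lemma 6(b) with $\mathbb E_{ik}$. This leaves a function of $j$ and a constant multiple of $E^\ell_{ij}$.
- For $\dot E_{ik},\dot E_{ki}$, apply Lemma 6(b) with $\mathbb E_{jk}$. This leaves a combination of $1$, $\sigma^m_j$, $E^m_{ij}$, and $\sigma^m_jE^m_{ji}$, with coefficients depending on $i$.

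Hence, for $i\ne j$,
$$\dot E^\ell_{ij}\approx\sum_m\big(a_i^{\ell m}\sigma_j^mE^m_{ji}+b_i^{\ell m}E^m_{ij}\big)+Z^\ell_{ij},\qquad Z^\ell_{ij}=\sum_mc_i^{\ell m}\tau_j^m+d_i^\ell+e_j^\ell,\tag{3}$$
where $a,b,c,d,e$ have norm $\tilde O(\|\dot\omega\|)$.

*Comparing coefficients.* Substituting (3) into (2) gives a function $\Psi\approx0$ that is multilinear in the variables $E$. Its coefficients are as follows.

| Monomial | Coefficient |
|---|---|
| $E^m_{uv}E^\ell_{vw}$ | $b_u^{\ell m}\sigma_u^\ell+b_v^{m\ell}\sigma_u^m+\mathbf 1_{\ell=m}\,\dot\sigma_u^\ell$ |
| $E^m_{vu}E^\ell_{wu}$ | $(a_u^{\ell m}+a_u^{m\ell})\sigma_v^m\sigma_w^\ell$ |
| $E^m_{vu}E^\ell_{vw}$ | $a_u^{\ell m}\sigma_u^\ell\sigma_v^m+a_w^{m\ell}\sigma_w^m\sigma_v^\ell$ |
| $E^\ell_{vw}$ | $Z^\ell_{uv}\sigma_u^\ell+Z^\ell_{wu}\sigma_v^\ell$ |

Let $C$ be one of these coefficients, and let $\pi$ be a local function of the $\sigma$'s. We claim that the average of $\pi C$ over any two of the three states is $\approx0$.

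There is a local $\phi$ such that $C$ is the expectation of $\phi\Psi$ over the variables $E$. For a quadratic monomial, take the corresponding product of $\xi$'s. For a linear one, take the corresponding $\xi$ times one minus the sum of the other off-diagonal $\xi$'s of the triple. Each term of $\pi(\phi\Psi-C)$ is now a function of one state, of norm $\tilde O(\|\dot\omega\|)$, times a local function of mean zero over the $E$'s. If that state is not averaged, apply Lemma 6(a) twice. Otherwise apply (a) to the other averaged state, and then (b). Since $\pi\phi\Psi\approx0$, the claim follows.

Averaging the first row over $u,w$ shows that $b^{m\ell}\approx\kappa^{m\ell}$ for a constant $\kappa^{m\ell}$. Averaging it over $v,w$ then gives
$$\kappa^{\ell m}\sigma^\ell+\kappa^{m\ell}\sigma^m+\mathbf 1_{\ell=m}\,\dot\sigma^\ell\approx0 .$$
Correlating with $\tau^\ell$ gives $\kappa^{\ell m}\approx0$ for $\ell\ne m$. Also $\dot\sigma^\ell\approx-2\kappa^{\ell\ell}\sigma^\ell$.

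Average the second row over $v,w$. Do the same with the third, for $\ell\ne m$ and $\pi=\tau_v^m$. Together these give, for all $\ell,m$,
$$a^{\ell m}+a^{m\ell}\approx0,\qquad \sigma^\ell a^{\ell m}\approx0.\tag{4}$$

Average the last row over $u,v$, with $\pi=\tau_u^m$ and with $\pi=1$. This shows that $c^{\ell m}$ and $d^\ell$ are approximately constant, so after changing $e^\ell$ we have $Z^\ell_{ij}\approx e^\ell_j$. Averaging over $v,w$ now gives $e^\ell\approx-(\operatorname{avg}e^\ell)\,\sigma^\ell$. One more average gives $\operatorname{avg}e^\ell\approx0$, and so $Z^\ell\approx0$.

*Using the row sums.* We have $\operatorname{avg}_j\dot E^\ell_{ij}=-\dot E^\ell_{ii}/(n-1)\approx0$, so (3) gives $\kappa^{\ell\ell}+\sum_ma^{\ell m}\approx0$. Multiplying by $\sigma^\ell$ and using (4) gives $\kappa^{\ell\ell}\approx0$. Hence $\sum_ma^{\ell m}\approx0$ as well.

Except with probability $nL^3n^{-1.2}=o(1)$, each state $i$ has at most two exceptional chains with $\sigma_i^\ell<n^{-0.4}$. By (4), we control $a_i^{\ell m}$ with a loss of $n^{0.4}$, unless $\ell$ and $m$ are these two distinct chains. The row sum controls that remaining entry. So $a$, $\dot\sigma$, and the off-diagonal part of $\dot E$ all have norm $\tilde O(n^{0.4}\eta)$.

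Finally, $\operatorname{avg}_j\tau^\ell_j\dot\Phi(i,j)$ equals $\dot E^\ell_{ii}$ up to an error of the same norm. Thus $\|\dot\omega\|\le\tilde O(n^{0.4})\|\dot\Phi\|+\tilde O(n^{-0.1})\|\dot\omega\|$, which proves the lemma. $\square$

*Proof of Theorem 5.* Let $\mathcal K$ be the convex set of arrays that are entrywise within $n^{-0.45}$ of $\hat\omega$ and whose matrices have row sums $n$. It contains $\omega^*$. Let $J$ be $D\Phi(\hat\omega)$, restricted to directions with zero row sums.

At $\omega$ and throughout $\mathcal K$, the derivative $D\Phi$ differs from $D\Phi(\hat\omega)$ by $\tilde O(n^{-0.45})$ in operator norm. By Lemma 7, the least-squares left inverse $J^+$ therefore has norm $\tilde O(n^{0.4})$. Start anywhere in $\mathcal K$ and iterate
$$\omega_{t+1}=\operatorname{Proj}_{\mathcal K}\big(\omega_t+J^+(B-\Phi(\omega_t))\big).$$
Projection does not increase the distance to $\omega^*$, so
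$$\|\omega_{t+1}-\omega^*\|\le\big\|J^+\big[\Phi(\omega^*)-\Phi(\omega_t)-J(\omega^*-\omega_t)\big]\big\|\le\tilde O(n^{-0.05})\|\omega_t-\omega^*\|.$$
Hence $O(\log(n/\epsilon))$ iterations suffice.

With $O(n^6L^2\delta^{-2}\log n)$ samples we know $B$ entrywise to within $\delta$. For $\delta\le n^{-1/2}$, the bounds in the first three steps are unchanged, and each iteration gains an additive error $\tilde O(n^{0.4})\delta$. Take $\delta=\epsilon/n^2$. $\square$

## 5 Analysis

We now prove the uniqueness statement used in Section 3. All scalars are complex, and the notation of Section 4 is no longer in force. We begin with a single chain.

**Lemma 8.** *Let $m\ge5$, and order $m+1$ states as $1<\dots<m-1<*<m$. Let $\theta_\delta$ have $c\equiv1$, with $W(i,j)=1$ for $i<j$ and $W(i,j)=0$ for $i>j$. On the diagonal, let $W(i,i)=1/i$ for $i\in[m]$ and $W(*,*)=\delta$. Then $\theta_0$ and $\theta_2$ are rigid, and $x_*(p_*-q_*)^2\notin T_{\theta_2}$.*

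*Proof.* Let $\delta\in\{0,2\}$, and suppose that
$$\dot f=\mu x_*(p_*-q_*)^2=\mu x_*(x_1+\dots+x_{m-1}-x_m)^2 .$$
Write $d_i=W(i,i)$, $w_i=\dot W(i,i)$, and $\dot c_i=2\eta_i$. For $i<j$, write $v_{ij}=v_{ji}=\dot W(j,i)$ and $u_{ij}=u_{ji}=\dot W(i,j)+\dot W(j,i)$. The coefficients of $\dot f$ are
$$[x_i^3]=2d_i(\eta_id_i+w_i),\qquad [x_i^2x_j]=2\eta_id_i+w_i+d_iu_{ij}+v_{ij},$$
$$[x_ix_jx_k]=2\eta_j+u_{ij}+u_{jk}+2v_{ik}\qquad(i<j<k).$$

On $[m]$ all of these vanish. So $w_i=-\eta_id_i$ and $\eta_i+u_{ij}+iv_{ij}=0$, and therefore
$$v_{ij}=\frac{\eta_i-\eta_j}{j-i},\qquad 2v_{ik}=j(v_{ij}+v_{jk})\quad(i<j<k).$$
Consecutive triples give $v_{j,j+1}=-v_{j-1,j}$. Hence $v_{24}=0$ and $v_{14}=v_{12}/3$, and the triple $1,2,4$ gives $v_{12}=0$. Thus $\eta$ is constant on $[m]$ and the direction is a trivial flex there. Subtract that trivial flex.

For $a\in[m]$, put $\zeta_a=\mu-v_{a*}$. The coefficient of $x_a^2x_*$ gives $u_{a*}=a\zeta_a$. For $a<b<m$, the coefficient of $x_ax_bx_*$ gives $b\zeta_b=2\zeta_a$. Taking $b=4$ gives $\zeta_1=\zeta_3$, and taking $b=3$ gives $3\zeta_3=2\zeta_1$. So $\zeta_a=0$ for all $a<m$.

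Comparing $x_*^2x_1$ with $x_*^2x_m$ gives $(\delta m-1)\zeta_m=0$, so $\zeta_m=0$. Next, $x_1x_*x_m$ gives $\eta_*=-\mu$, and $x_*^2x_1$ gives $w_*=(2\delta-1)\mu$. If $\mu=0$, the whole direction vanishes, which proves rigidity. Finally, $x_*^3$ gives $\delta(\delta-1)\mu=0$, so $\delta=2$ forces $\mu=0$. $\square$

Given vectors $\alpha_i,\beta_i$ for each state, put $V_{ij}=\operatorname{span}(\alpha_i+\beta_j,\ \alpha_j+\beta_i)$. Call the vectors *spread* if $V_{ij}+V_{jk}+V_{kr}$ has dimension 6 for all distinct $i,j,k,r$. Generic vectors in $\mathbb C^6$ are spread, because the six spanning vectors can be prescribed arbitrarily.

**Lemma 9.** *Let $(\alpha_i,\beta_i)_{i\in\mathbb Z_m}$ be spread, and let $2\le d\le m-2$. Suppose that $y_i+z_j\in V_{ij}$ whenever $j-i\in\{d-1,d,d+1\}$. Then there are scalars $\rho,\rho'$ and a vector $t$ such that, for all $i$,*
$$y_i=\rho\alpha_i+\rho'\beta_i+t,\qquad z_i=\rho\beta_i+\rho'\alpha_i-t.\tag{5}$$

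*Proof.* Every family of the form (5) satisfies the hypothesis. Subtracting one, we may assume $y_0=z_d=0$. If $y_i=z_{i+d}=0$, then
$$y_{i+1}\in V_{i+d,\,i+1},\qquad y_{i+1}+z_{i+d+1}\in V_{i+1,\,i+d+1},\qquad z_{i+d+1}\in V_{i+d+1,\,i}.$$
These three planes are independent, so $y_{i+1}=z_{i+d+1}=0$. Induct on $i$. $\square$

Lemma 9 uses only $3m$ of the $\binom m2$ pairs of states. About $m/6$ chains can therefore use it on disjoint sets of pairs, which matches the parameter count.

**Lemma 10** (Existence of rigid tuples). *If $n\ge6L+9$, a generic $L$-tuple of weighted chains on $n$ states is rigid.*

*Proof.* The case $L=0$ is vacuous. Assume the claim for chains $\theta^1,\dots,\theta^L$ on $O=\mathbb Z_m$, where $m\ge6L+9$. We add a set $N$ of six states, and a chain $\theta^0$ with $W^0=0$ on $O\times O$.

Call the Jacobian columns $g^\ell_{ij},h^\ell_j$ with $\ell\ge1$ and $i,j\in O$ *old*, and all others *new*. Setting the variables of $N$ to zero kills every new column. By induction, any flex therefore involves only new columns, after trivial flexes are subtracted. It remains to show that, generically, the only relation among the new columns is the trivial flex of $\theta^0$.

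This is a lower bound on rank, so we may specialize, rescale columns, and pass to a limit. Set $c^\ell_a=\varepsilon$ for $\ell\ge1$ and $a\in N$, and set all other entries of the $c$'s to 1. Divide $g^\ell_{ab}$ by $\varepsilon$ for $\ell\ge1$ and $a,b\in N$, and let $\varepsilon\to0$. The new columns of a chain $\ell\ge1$ become
$$x_ax_jq_j^\ell,\qquad x_ax_jp_j^\ell,\qquad x_ax_b(p_a^\ell+q_b^\ell),\qquad x_ap_a^\ell q_a^\ell\qquad(a,b\in N,\ j\in O).$$
Take a relation among the new columns, and call the coefficients of these four types $y_j^\ell(a)$, $z_j^\ell(a)$, $\lambda^\ell_{ab}$, and $\mu^\ell_a$.

We identify $\mathbb C^6$ with the linear forms in the variables of $N$, and write $\circ$ for the coordinatewise product. Let $e_1,\dots,e_6$ be the standard basis, $\mathbf 1$ the all-ones vector, and $r=(1,\dots,6)$. For $j\in O$, put $\alpha_j=p_j^0$ and $\beta_j=q_j^0$. These are free vectors in $\mathbb C^6$.

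Let $A=\{0,1,2,3\}\subset O$. We work generically in the linear space $\Omega$ of weights with $W^0=0$ on $O\times O$ and $W^\ell=0$ on $(A\cup N)^2$ for $\ell\ge1$. Each of the next three steps is a rank bound, and we check each at its own point of $\Omega$.

*Step 1: the states of $A$.* For $j\in A$, restrict to $N\cup\{j\}$. Only the columns of $\theta^0$ survive. That restriction of $\theta^0$ is generically rigid, by Lemma 8 with $\delta=0$. The four resulting trivial flexes agree on $N$. After subtracting, $\dot c^0$ and $\dot W^0$ vanish on $N$, and $\dot\alpha_j=\dot\beta_j=0$ for $j\in A$.

*Step 2: terms of degree one in $N$.* With $\Delta_{ij}=\dot W^0(i,j)$, these terms read
$$\sum_{i,j\in O}x_ix_j\Big[\sum_{\ell\ge1}W^\ell(i,j)(y_i^\ell+z_j^\ell)+\Delta_{ij}(\alpha_i+\beta_j)+\dot\alpha_i\circ\beta_j+\alpha_i\circ\dot\beta_j\Big]+\sum_{\ell,a}\mu_a^\ell x_ap_a^\ell q_a^\ell=0.\tag{6}$$
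This system has an $8L$-dimensional space of *standard* solutions. In these, $\dot\alpha=\dot\beta=\mu=0$, each $(y^\ell,z^\ell)$ has the form (5), and $\Delta=-\sum_\ell(\rho_\ell W^\ell+\rho'_\ell W^{\ell\top})$ on $O\times O$. We show that generically there are no others.

Take $\alpha,\beta$ generic. On $O\times O$, let $W^\ell(i,j)$ be 1 if $j-i\in\{3\ell+2,3\ell+3,3\ell+4\}$, and 0 otherwise. Let $p_a^\ell=q_a^\ell=x_{j(\ell,a)}$, for $6L$ distinct states $j(\ell,a)\in O\setminus A$. Since $m>2(3L+4)$, each unordered pair in $O$ carries at most one nonzero weight, and pairs at distance at most 4 carry none.

We first show that $\dot\alpha_i=\dot\beta_i=0$ for $i=4,\dots,m-1$ in turn. For the four predecessors $j$ of $i$, equation (6) gives
$$\dot\alpha_i\circ\beta_j+\dot\beta_i\circ\alpha_j\in V_{ij}.$$
To see that this generically forces $\dot\alpha_i=\dot\beta_i=0$, specialize to $\alpha_i=\mathbf 1$ and $\beta_i=r$. Choose the four neighbors so that $(v,v')=(\alpha_i+\beta_j,\alpha_j+\beta_i)$ takes the values
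$$(e_1,e_2),\qquad(e_3,e_4),\qquad(\mathbf 1,e_1),\qquad(e_2,\mathbf 1).$$
Each pair is independent. The first two conditions give $\dot\alpha_i=-r\circ\dot\beta_i$. The other two then read $\dot\beta_i\circ(v'-r\circ v)\in\operatorname{span}(v,v')$. So $r\circ\dot\beta_i$ is constant off coordinate 1, and $\dot\beta_i$ is constant off coordinate 2. Coordinates 3 and 4 show that both constants are zero, as required.

Lemma 9 with $d=3\ell+3$ now shows that each $(y^\ell,z^\ell)$ has the form (5). Subtract the corresponding standard solution. For $i\ne j$, the coefficient of $x_ix_j$ gives $\Delta_{ij}=\Delta_{ji}=0$. The coefficient of $x_j^2$ is $\Delta_{jj}(\alpha_j+\beta_j)$ plus at most one term $\mu_a^\ell x_a$. So these unknowns vanish too.

*Step 3: terms of degree two in $N$.* The remaining unknowns are $\dot c_j^0$ for $j\in O$, and the parameters $\rho,\rho',t,\lambda$ of each chain $\ell\ge1$. Give each such chain six private states in $O\setminus A$, at which the other chains $\ell'\ge1$ have no weight to or from $N$.

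At a private state $j$ of chain $\ell$, let $u=(W^\ell(j,a))_a$ and $u'=(W^\ell(a,j))_a$. The coefficient of $x_j$ gives the identity of quadratic forms
$$(\rho\alpha_j+\rho'\beta_j+t)u+(\rho\beta_j+\rho'\alpha_j-t)u'+\sum_{a,b}\lambda_{ab}(u_a+u'_b)x_ax_b+\dot c^0_j\alpha_j\beta_j=0.$$
Take $\alpha,\beta$ generic, and use each of $(u,u')=(\mathbf 1,0),(0,\mathbf 1),(r,0)$ at two private states.

Subtract the equations at the first two states $j,k$. The forms $\mathbf 1,\alpha_j,\beta_j,\alpha_k,\beta_k$ are independent, so $\rho=\rho'=\dot c_j^0=\dot c^0_k=0$. Subtracting within the other two pairs shows that $\dot c^0$ vanishes there as well.

The coefficients of $x_a^2$ now give $\lambda_{aa}\pm t_a=0$, so $t=0$ and $\lambda_{aa}=0$. Those of $x_ax_b$ give $\lambda_{ab}+\lambda_{ba}=0$ and $r_a\lambda_{ab}+r_b\lambda_{ba}=0$, so $\lambda=0$. Once this is done for every chain, $\dot c_j^0\alpha_j\beta_j=0$ for all $j\in O$. The relation is therefore zero. $\square$

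To pass from rigidity to uniqueness, we need to know that a chain is determined by its tangent space.

**Lemma 11.** *Let $n\ge10$ and let $\theta$ be generic. Suppose $\theta'$ has $W'\ne0$, all $c_j'\ne0$, and $T_{\theta'}\subseteq T_\theta$. Then $\theta'$ is equivalent to $(\kappa c,W)$ for some scalar $\kappa$.*

*Proof.* Put $\alpha_i=c_ip_i$ and $\beta_i=c_iq_i$. These are spread: for any four states, look at the coordinates of six other states.

Let $i\ne j$. The form $g'_{ij}$ is a derivative of $f_\theta$ in some direction, and it vanishes when $x_i=0$ or $x_j=0$. By Lemma 8, the restrictions of $\theta$ to $[n]\setminus\{i\}$ and $[n]\setminus\{j\}$ are rigid. So, up to a trivial flex, the direction changes only $W(i,j)$ and $W(j,i)$. This means that $c'_ip'_i+c'_jq'_j\in V_{ij}$.

Apply Lemma 9 with $d=2$, and put $U=\rho W+\rho'W^\top$. For all $i,k$, we obtain
$$c'_iW'(k,i)=c_iU(k,i)+t_k,\qquad c'_kW'(k,i)=c_kU(k,i)-t_i.$$
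Taking $k=i$ gives $t=0$, and then $(\rho,\rho')\ne0$ because $W'\neq0$. For $k\neq i$ we have $W(k,i)\ne\pm W(i,k)$, so one of $U(k,i)$ and $U(i,k)$ is nonzero. Hence $c'_i/c_i=c'_k/c_k$.

Thus $c'$ is proportional to $c$, and $W'$ to $U$. It follows that $h'_j$ is a nonzero multiple of
$$(\rho+\rho')^2h_j+\rho\rho'\,x_j(p_j-q_j)^2 .$$
By Lemma 8, $x_j(p_j-q_j)^2\notin T_\theta$ for generic $\theta$. So $\rho\rho'=0$, and $W'$ is proportional to $W$ or $W^\top$. $\square$

We use two facts about an irreducible variety $\mathcal X\subset\mathbb P^D$ of dimension $d$ that lies in no hyperplane.

- *Identifiability* [11, Theorem 1.5]. Suppose that $(L+1)d+L\le D$, that the $(L+1)$st secant variety has dimension $(L+1)d+L$, and that the Gauss map $x\mapsto T_x\mathcal X$ is generically finite. Then a generic point of the $L$th secant variety lies on exactly one $(L-1)$-plane spanned by $L$ points of $\mathcal X$.
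- *Trisecant lemma* [6]. If $d+L\le D$, the span of $L$ generic points of $\mathcal X$ meets $\mathcal X$ only in those points.

**Theorem 12** (Almost all tuples are determined). *Let $n\ge6L+15$, and let $\theta^1,\dots,\theta^L$ be generic. If $\sum_\ell f_{\theta'^\ell}=\sum_\ell f_{\theta^\ell}$ for another $L$-tuple, then after reordering each $\theta'^\ell$ is equivalent to $\theta^\ell$.*

*Proof.* Let $\mathcal X$ be the projective closure of the set of nonzero cubics $f_\theta$. It is irreducible, and it contains every monomial, so it lies in no hyperplane. Lemma 10 for $L+1$ chains shows that $d=n^2+n-2$, and that the $(L+1)$st secant variety has dimension $(L+1)d+L$. In particular this number is at most $D$.

For generic $\theta$, the cone over $\mathcal X$ is smooth at $f_\theta$, with tangent space $T_\theta$. Lemma 11 therefore shows that the Gauss map is generically injective. So both facts apply.

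The $f_{\theta'^\ell}$ are linearly independent, since otherwise their sum would lie on the smaller $(L-1)$st secant variety. By identifiability, they span the same plane as the $f_{\theta^\ell}$. By the trisecant lemma and linear independence, $f_{\theta'^\ell}=f_{\theta^\ell}$ after reordering.

Fix $\ell$ and drop it from the notation. The differential at $\theta'$ maps into the tangent space at $f_\theta$, so $T_{\theta'}\subseteq T_\theta$. The coefficient of $x_j^3$ gives $c'_jW'(j,j)^2\ne0$. Lemma 11 now applies, and $f_{\theta'}=f_\theta$ forces $\kappa=1$. $\square$

## 6 Conclusions

Unordered 3-trails identify generic mixtures of up to $n/6+O(1)$ Markov chains, and no more. Random mixtures of up to $n^\gamma$ chains can be recovered from them in polynomial time.

Two gaps remain. We have not settled uniqueness for $6L-3\le n\le6L+15$. Also, the algorithm of Section 4 uses the distribution of the instance and a small exponent $\gamma$ that we have not optimized, while that of Corollary 4 is exponential in $L$. We do not know whether a linear number of chains can be recovered in polynomial time.
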